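\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Ca}{\mathcal{C}^{\alpha}}
\newcommand{\Wg}{W_{\mathrm{gp}}}
\newcommand{\Wl}{W_{\mathrm{loc}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Where Kernel Confidence Bounds Beat\\ Local Smoothness, and by How Much}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the spectrum of a kernel decays polynomially, its reproducing kernel Hilbert space (RKHS) embeds in a H\"older space $\Ca$, and bandit algorithms that use only this smoothness attain the same regret exponent as Gaussian process (GP) algorithms. We ask whether the two approaches also give equally tight confidence bounds on the same samples. Define the \emph{advantage} of the kernel at a point as the optimal confidence width over the H\"older ball divided by the GP posterior standard deviation. For non-integer $\alpha$, we show that the advantage is bounded over all designs exactly when $d=1$ or $\alpha<1$. In all other cases, the largest volume on which it can exceed $t$ is of order $t^{-1/\kappa}$, where
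\[
\kappa=\max_{m\in\mathbb{N}}\,\min\{\alpha-m,\ m\lceil d/2\rceil\}.
\]
With $n$ samples and noise level $\sigma\le\sqrt n$, its largest value is of order $\min\{\sqrt n,(n/\sigma^2)^{\theta}\}$, where $\frac1{2\theta}=1+\frac{\alpha}{\alpha-1}+\frac{2\alpha}{d-1}$. Both laws are sharp up to constant factors. As a consequence, when queries are confined to a hypersurface, replacing the RKHS by its H\"older embedding can raise the minimax simple regret by a polynomial factor.
\end{abstract}

\section{Introduction}

Suppose that an unknown function $f$ on $[0,1]^d$ is to be maximized from noisy evaluations. Most algorithms for this problem convert the samples collected so far into a confidence interval for each value $f(x)$. The widths of these intervals then decide what is sampled next and what is discarded.

Lee and Javidi \cite{LJ} compare two sources of such intervals for functions in an RKHS. The \emph{global} source is a GP posterior. The \emph{local} source is an embedding of the RKHS in a H\"older space, followed by local polynomial (LP) estimation. They show that the spectral decay of the kernel controls both, and they suggest that optimization in an isotropic RKHS may reduce to optimization in a smooth function space. They also analyze LP-GP-UCB \cite{LSJ}, which computes bounds of both kinds and keeps the smallest in each region. This leads to a question that worst-case regret does not answer:
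\begin{quote}
\emph{Given the same samples, by how much, and on how much of the domain, can the GP bound be tighter than every bound that uses smoothness alone?}
\end{quote}
The two function spaces behave alike under rescaling, so one might expect the widths to agree up to a constant. We prove that they do in one dimension and below one derivative. In all other cases they do not, and for non-integer smoothness we answer both parts of the question up to constant factors.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:overview} summarizes the results. Section~\ref{sec:widths} defines the two widths. Sections~\ref{sec:extent} and~\ref{sec:size} determine the extent and the size of the gap between them, and Section~\ref{sec:opt} draws consequences. Section~\ref{sec:discussion} discusses scope and open cases. Full proofs are in the appendices.

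\subsection{Preliminaries}\label{sec:prelim}
The norms below are defined in Appendix~\ref{app:prelim}.
\begin{itemize}
\item The domain is $\X=[0,1]^d$. Functions and their norms are taken on $\R^d$.
\item $\Hk$ is the RKHS of the kernel $k$, with norm $\|\cdot\|_k$. The $L^2$ Sobolev space of order $s$ is $H^s$, and the H\"older space of order $\alpha$ is $\Ca$.
\item A \emph{design} $\D$ consists of points $x_1,\dots,x_n\in\X$, with repetitions allowed, and a noise level $\sigma\ge0$. The observations are the values $f(x_i)$ plus independent $\mathcal N(0,\sigma^2)$ noise. We work with unit balls of functions. A norm bound $B$ amounts to replacing $\sigma$ by $\sigma/B$.
\item We write $\|f\|_\D^2=\sigma^{-2}\sum_i f(x_i)^2$. If $\sigma=0$, this is $0$ when $f$ vanishes on the design and $\infty$ otherwise.
\item The relations $\lesssim$, $\gtrsim$, $\asymp$ and the letters $c,C$ involve positive constants that depend only on $k$ and $d$, unless stated otherwise. They never depend on the locations of the samples.
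\end{itemize}

\subsection{Confidence Bounds and Optimal Recovery}\label{sec:related}

The GP posterior standard deviation has served as a confidence width in kernelized bandits since \cite{SKKS}. For the Mat\'ern kernel, the regret lower bound of \cite{SBC} is matched up to logarithms by the H\"older algorithm of \cite{LWS}. This connection was developed in \cite{Singh,LS} and extended to further kernels in \cite{LJ}. More recently, \cite{JAT} found the exact order of the maximum information gain $\gamma_n$ for Mat\'ern kernels, and \cite{MS} showed that $\sqrt{n\gamma_n}$ is the minimax regret, up to logarithms, for general kernels. These results concern worst-case regret and information gain, and they reveal no polynomial difference between a Mat\'ern RKHS and its H\"older embedding.

Confidence widths for a fixed design belong to the theory of optimal recovery, which Donoho \cite{Donoho} related to statistical estimation. Bounding the noiseless GP width through local polynomial reproduction is a classical technique \cite{Wendland}. Davydov and Schaback \cite{DS} showed that polynomially exact formulas attain the optimal Sobolev rate when a fixed configuration of points is shrunk, with constants that depend on the configuration. Krieg and Sonnleitner \cite{KS} characterized the $L^p$ recovery error of arbitrary point sets. Our question is pointwise, and it requires constants that are uniform over all configurations, including degenerate ones.

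The closest earlier work comes from Whitney extension theory. H\"older data can be extended, with nearly optimal norm, by a linear operator that uses boundedly many samples at each point \cite{Luli}. Fefferman, Israel and Luli \cite{FIL} proved that this fails in the Sobolev space $L^{2,p}(\R^2)$, $p>2$. They placed $n$ noiseless points on a curve that is too rough to be a regular level set, and showed that a function of unit norm vanishing there has gradient at most $n^{-\epsilon}$ at the origin. The idea that rough zero sets force small gradients is theirs, and both of our lower bounds build on it. Our upper bounds extend the principle, due to Yomdin \cite{Yomdin} and to Batchourine and Fefferman \cite{BF}, that the zeros of a smooth function with a large derivative occupy no more room than a hypersurface. We know of no earlier sharp estimate for the ratio of the two widths, and of no earlier estimate for the volume on which it is large.

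\subsection{Overview of Results}\label{sec:overview}

\begin{table}[ht]
\centering
\caption{The exponents $(\kappa,\theta)$. In the worst case the advantage exceeds $t$ on volume $\asymp t^{-1/\kappa}$, and its maximum under unit noise is $\asymp n^{\theta}$.}
\label{tab:exp}
\smallskip
\begin{tabular}{lccccc}
\toprule
Kernel & $\alpha$ & $d=1$ & $d=2$ & $d=3$ & $d=5$\\
\midrule
$\gamma$-exponential, $\gamma<2$ & $\gamma/2$ & bounded & bounded & bounded & bounded\\[2pt]
Mat\'ern-$\frac32$, PP-$1$ & $3/2$ & bounded & $(\frac12,\frac1{14})$ & $(\frac12,\frac1{11})$ & $(\frac12,\frac2{19})$\\[2pt]
Mat\'ern-$\frac52$, PP-$2$ & $5/2$ & bounded & $(1,\frac3{46})$ & $(\frac32,\frac3{31})$ & $(\frac32,\frac6{47})$\\[2pt]
Mat\'ern-$\frac72$, PP-$3$ & $7/2$ & bounded & $(\frac32,\frac5{94})$ & $(2,\frac5{59})$ & $(\frac52,\frac{10}{83})$\\
\bottomrule
\end{tabular}
\end{table}

The following assumption is in force throughout.

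\begin{assumption}\label{ass}
The kernel $k$ is continuous and stationary on $\R^d$, and $\hat k(\omega)\asymp(1+|\omega|)^{-(2\alpha+d)}$ for a non-integer $\alpha>0$. We put
\[
q=\lfloor\alpha\rfloor,\qquad s=\alpha+d/2,\qquad J=\lceil d/2\rceil .
\]
\end{assumption}

Then $\Hk=H^s(\R^d)$ with equivalent norms, and $\|f\|_{\Ca}\lesssim\|f\|_k$ \cite{Wendland,LJ}. The assumption covers the polynomially decaying families of \cite{LJ}. These are the Mat\'ern kernels with non-integer $\nu=\alpha$, the $\gamma$-exponential kernels with $\alpha=\gamma/2<1$, and the piecewise-polynomial kernels PP-$q$ with $\alpha=q+\frac12$ (where $q\ge1$ if $d\le2$). Our contributions are as follows.
\begin{itemize}
\item If $d=1$ or $\alpha<1$, the two widths agree up to constants for every design, point and noise level (Proposition~\ref{prop:equiv}, Section~\ref{sec:widths}).
\item Otherwise, we find the exact order of the largest volume on which the GP width is smaller by a given factor (Theorem~\ref{thm:extent}, Section~\ref{sec:extent}).
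\item We find the exact order of the largest such factor, jointly in the number of samples and the noise level (Theorem~\ref{thm:size}, Section~\ref{sec:size}).
\item We give an optimization problem in which the H\"older reduction loses a polynomial factor, and a design on which no small subset of the samples approximates the GP width (Corollaries~\ref{cor:opt} and~\ref{cor:subset}, Section~\ref{sec:opt}).
\end{itemize}
Table~\ref{tab:exp} lists the exponents for common kernels.

\section{Main Results}

\subsection{Global and Local Widths}\label{sec:widths}

The global width $\Wg(x)$ is the posterior standard deviation at $x$ of a GP with covariance $k$ observed on $\D$. For $\|f\|_k\le1$, it bounds the root mean square error of the posterior mean. The local width is the best bias-plus-noise bound that smoothness gives for any choice of weights:
\[
\Wl(x)=\inf_{w\in\R^n}\Big\{\sup_{\|f\|_{\Ca}\le1}\Big|f(x)-\sum_iw_if(x_i)\Big|+\sigma\|w\|_2\Big\}.
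\]
The infimum includes cell averages and LP estimators of every degree and bandwidth. Both widths have standard dual forms.

\begin{fact}[Dual Forms of the Widths]\label{fact:dual}
Let $\F=\{f:\|f\|_{\Ca}\le1,\ \|f\|_\D\le1\}$. Then
\[
\Wg(x)=\sup\{g(x):\|g\|_k^2+\|g\|_\D^2\le1\},\qquad \Wl(x)=\sup_{f\in\F}f(x).
\]
\end{fact}

The first identity holds because the posterior covariance is the reproducing kernel for the squared norm $\|g\|_k^2+\|g\|_\D^2$. The second is the minimax theorem applied to $f(x)-\sum_iw_i(f(x_i)+\xi_i)$, over $\|f\|_{\Ca}\le1$ and $\|\xi\|_2\le\sigma$ (cf.\ \cite{Donoho}).

Nonlinear procedures cannot improve on $\Wl$ by more than a constant. Indeed, the observations under $f\in\F$ and under $0$ are within total variation distance $\frac12$. A $90\%$ confidence interval that is valid on the H\"older ball therefore contains both $0$ and $f(x)$ with probability at least $0.3$ when the truth is $0$.

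We define the \emph{advantage} of the kernel at $x$ as
\[
A_\D(x)=\Wl(x)/\Wg(x).
\]
The widths vanish only at the points of a noiseless design, where we set $A_\D=1$. The embedding gives $A_\D\gtrsim1$ everywhere. In two regimes the reverse bound also holds.

\begin{proposition}[Equivalence of the Widths]\label{prop:equiv}
If $d=1$ or $\alpha<1$, then $A_\D(x)\asymp1$ for all designs $\D$ and all $x\in\X$.
\end{proposition}

Appendix~\ref{app:equiv} contains the proof. The case $\alpha<1$ is a familiar bump-function argument. The case $d=1$ uses the fact that, on the relevant interval, a function and its lower-order derivatives have boundedly many zeros.

\subsection{Extent of the Advantage via Orders of Vanishing}\label{sec:extent}

Our main result determines how much of the domain can benefit from the kernel.

\begin{theorem}[Volume Law for the Advantage]\label{thm:extent}
Let $d\ge2$ and $\alpha>1$, and put
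\[
\kappa=\max_{m=1,2,\dots}\min\{\alpha-m,\ mJ\}.
\]
For every $\sigma\ge0$ and $t\ge1$,
\[
\sup_{n\ge1}\ \sup_{x_1,\dots,x_n\in\X}\ \vol\{x\in\X:A_\D(x)>t\}\ \asymp\ t^{-1/\kappa},
\]
with constants independent of $\sigma$ and $t$.
\end{theorem}

Appendix~\ref{app:extent} contains the proof.

\textit{Proof Outline:} By Fact~\ref{fact:dual}, we must compare H\"older functions and RKHS functions that are small on the same samples. Two complementary statements do this. First, for every $f\in\Ca$, the power $f^{J+1}$ is locally within a factor of two of an RKHS function (Lemma~\ref{lem:smooth}). Second, there is a $\Ca$ hypersurface on which an RKHS function cannot vanish unless its first $\min\{J,q\}$ transversal derivatives vanish too (Lemma~\ref{lem:rigid}). Roughly, one zero of a H\"older function costs an RKHS function at most $J+1$ zeros, and sometimes exactly that many.

For the lower bound we sample $m$ parallel copies of this hypersurface at spacing $\rho$. On an adjacent slab of volume $\rho$, the local width is $\gtrsim\rho^m$ and the global width is $\lesssim\rho^{\min\{\alpha,m(J+1)\}}$. The best integer $m$ gives $\kappa$. For the upper bound we show that, outside a set of volume $O(\tau)$, a nearly extremal H\"older function stays within a constant multiple of its value over a fraction $\tau$ of its natural length scale. At such points the first statement, applied on a suitable ball, gives $A_\D\lesssim\tau^{-\kappa}$.

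\begin{remark}
By Theorem~\ref{thm:extent}, $\int_\X A_\D^p$ is bounded over all designs if $p<1/\kappa$ and unbounded if $p>1/\kappa$. Thus the mean advantage is bounded for the Mat\'ern-$\frac32$ kernel in every dimension, and unbounded for the Mat\'ern-$\frac52$ kernel when $d\ge3$. As a function of $\alpha$, the exponent $\kappa$ is a staircase. It equals $mJ$ on $[m(J+1),m(J+1)+1]$ for each $m\ge1$, and it rises with slope one elsewhere.
\end{remark}

\subsection{Size of the Advantage under a Sample Budget}\label{sec:size}

Theorem~\ref{thm:extent} allows any number of samples. We next determine what $n$ samples can achieve.

\begin{theorem}[Largest Advantage from $n$ Samples]\label{thm:size}
Let $d\ge2$ and $\alpha>1$, and define $\theta$ by
\[
\frac1{2\theta}=1+\frac{\alpha}{\alpha-1}+\frac{2\alpha}{d-1}.
\]
For all $n\ge1$ and $\sigma\ge0$, with $n/0=\infty$,
\[
\sup_{x_1,\dots,x_n\in\X}\ \sup_{x\in\X}A_\D(x)\ \asymp\ 1+\min\Big\{\sqrt n,\ \big(n/\sigma^2\big)^{\theta}\Big\}.
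\]
\end{theorem}

Appendix~\ref{app:size} contains the proof.

\textit{Proof Outline:} Take a flat patch of diameter $R$ and put on it $M\asymp(R/r)^{d-1}$ bumps of width $r$ and height $r^\alpha$. Samples on one bump measure the transversal derivative up to an error of order one. A H\"older function can make all $M$ errors equal. For an RKHS function their squares have bounded sum, so averaging gains a factor $\sqrt M$. The derivative must vary by at most $M^{-1/2}$ over the patch, which requires $R^{\alpha-1}\lesssim M^{-1/2}$. The bumps must also be visible through the noise, which requires $nr^{2\alpha}\gtrsim M\sigma^2$. These constraints give $\theta$. The upper bound shows that no design does better, because the near-zeros of a H\"older function occupy no more room than a hypersurface at any relevant scale.

\begin{remark}\label{rem:integer}
For fixed $\sigma>0$, the exponent extends to integer $\alpha$ with the H\"older--Zygmund norm. The largest advantage is then $n^{\theta+o(1)}$, where $\theta=0$ if $\alpha=1$ or $d=1$. To see this, indicate the smoothness order by a superscript and let $\alpha'<\alpha''$. Truncating the Fourier transform of a unit-norm $g\in H^{\alpha'+d/2}$ at frequency $n^{1/(2\alpha')}$ changes $g$ by $O(n^{-1/2})$ uniformly. Since $\Wg=\Omega(n^{-1/2})$, this gives $\Wg^{\alpha'}=O(n^{(\alpha''-\alpha')/(2\alpha')}\,\Wg^{\alpha''})$. Also $\Wl^{\alpha''}=O(\Wl^{\alpha'})$. Hence $A^\alpha_\D$ lies between $n^{-O(\epsilon)}A_\D^{\alpha+\epsilon}$ and $n^{O(\epsilon)}A_\D^{\alpha-\epsilon}$, up to constants depending on $\epsilon$ and $\sigma$. Now let $\epsilon\to0$.
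\end{remark}

\subsection{Consequences for Optimization}\label{sec:opt}

When every point can be queried, the H\"older embedding preserves the regret exponent \cite{LJ}. This can fail when the feasible experiments differ from the final decisions, even if sampling is adaptive.

\begin{corollary}[Separation under Restricted Queries]\label{cor:opt}
Let $d\ge2$, $\alpha>1$ and $\sigma=1$. There is a $\Ca$ hypersurface $\Gamma\subset\X$, and for each large $n$ there are two candidates $z_0,z_1\in\X$, with the following property. A learner makes $n$ adaptive queries on $\Gamma$, selects $\hat z\in\{z_0,z_1\}$, and incurs regret $\max_if(z_i)-f(\hat z)$. The minimax expected regret is $O(n^{-1/2})$ over the unit ball of $\Hk$, and $\Omega(n^{-1/2+\theta})$ over the unit ball of $\Ca$.
\end{corollary}

\begin{proof}
Use the surface, the design and the parameters $M,a$ of Appendix~\ref{app:sizelower}. With $\sigma=1$ they satisfy $M\asymp n^{2\theta}$ and $a\asymp n^{\theta-1/2}$. At $z_0=0$ and $z_1=ae_d$ we have $\Wg\lesssim a/\sqrt M\asymp n^{-1/2}$. Selecting the candidate with the larger posterior mean gives the first bound.

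The same appendix gives a function $f$ in the H\"older unit ball that vanishes on $\Gamma\ni z_0$ and has $f(z_1)\gtrsim a$. No queries on $\Gamma$ distinguish $f$ from $-f$, so one of the two forces expected regret at least $f(z_1)/2$.
\end{proof}

The advantage also has to come from many samples at once. The following is a quantitative analogue, for these RKHSs, of the failure of bounded depth in \cite{FIL}.

\begin{corollary}[No Small Subset Suffices]\label{cor:subset}
Let $d\ge2$ and $\alpha>1$. For every $n$ there are a noiseless design of size $n$ and a point $x$ outside it such that the posterior standard deviation at $x$ computed from any $m\ge1$ of the samples is $\gtrsim\sqrt{n/m}\;\Wg(x)$.
\end{corollary}

\begin{proof}
Take a design with $A_\D(x)\gtrsim\sqrt n$, and mark the widths of the subset with primes. By Theorem~\ref{thm:size} and Fact~\ref{fact:dual},
\[
\Wg'(x)\gtrsim\Wl'(x)/\sqrt m\ge\Wl(x)/\sqrt m\gtrsim\sqrt{n/m}\;\Wg(x).\qedhere
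\]
\end{proof}

\section{Discussion}\label{sec:discussion}

The reduction to smooth function spaces suggested in \cite{LJ} holds design by design and point by point when $d=1$ or $\alpha<1$. This includes every $\gamma$-exponential kernel with $\gamma<2$. For smoother kernels in higher dimension it holds on most of the domain: for any design, the two widths agree within a factor $O(\delta^{-\kappa})$ outside a set of volume $\delta$. On that set the kernel can be polynomially better, because its norm limits the total roughness of a function, while the H\"older norm limits roughness at each location separately.

The comparison has three limits. First, $\Wl$ is the best smoothness-based width, so a particular LP estimator may do worse than our upper bounds indicate. Second, the theorems apply to every realized design, but intervals built from adaptively collected data need additional multipliers, which we do not compare. Third, for integer $\alpha$ we have only Remark~\ref{rem:integer}, and we do not claim the volume law there.

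\begin{thebibliography}{99}
\bibitem{BF} P.~Batchourine and C.~Fefferman. The volume near the zeroes of a smooth function. \emph{Rev. Mat. Iberoam.}, 23(1):259--267, 2007.
\bibitem{DS} O.~Davydov and R.~Schaback. Optimal stencils in Sobolev spaces. arXiv:1611.04750, 2016.
\bibitem{Donoho} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22(1):238--270, 1994.
\bibitem{FIL} C.~Fefferman, A.~Israel, and G.~K. Luli. The structure of Sobolev extension operators. \emph{Rev. Mat. Iberoam.}, 30, 2014. arXiv:1206.1979.
\bibitem{FJ} M.~Frazier and B.~Jawerth. Decomposition of Besov spaces. \emph{Indiana Univ. Math. J.}, 34(4):777--799, 1985.
\bibitem{HM} S.~Har-Peled and M.~Mendel. Fast construction of nets in low-dimensional metrics and their applications. \emph{SIAM J. Comput.}, 35(5):1148--1184, 2006.
\bibitem{JAT} D.~Janz, A.~Akhavan, and A.~B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
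\bibitem{KS} D.~Krieg and M.~Sonnleitner. Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275, 2020.
\bibitem{LJ} M.~Lee and T.~Javidi. Consequences of kernel regularity for bandit optimization. arXiv:2512.05957, 2025.
\bibitem{LSJ} M.~Lee, S.~Shekhar, and T.~Javidi. Multi-scale zero-order optimization of smooth functions in an RKHS. In \emph{ISIT}, pages 288--293, 2022.
\bibitem{LS} Y.~Liu and A.~Singh. Adaptation to misspecified kernel regularity in kernelised bandits. In \emph{AISTATS}, pages 4963--4985, 2023.
\bibitem{LWS} Y.~Liu, Y.~Wang, and A.~Singh. Smooth bandit optimization: generalization to H\"older space. In \emph{AISTATS}, pages 2206--2214, 2021.
\bibitem{Luli} G.~K. Luli. $C^{m,\omega}$ extension by bounded-depth linear operators. \emph{Adv. Math.}, 224(5):1927--2021, 2010.
\bibitem{MS} C.~Ma and J.~Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
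\bibitem{SBC} J.~Scarlett, I.~Bogunovic, and V.~Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. In \emph{COLT}, pages 1723--1742, 2017.
\bibitem{Singh} S.~Singh. Continuum-armed bandits: a function space perspective. In \emph{AISTATS}, pages 2620--2628, 2021.
\bibitem{SKKS} N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. In \emph{ICML}, pages 1015--1022, 2010.
\bibitem{Wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.
\bibitem{Yomdin} Y.~Yomdin. The set of zeroes of an ``almost polynomial'' function. \emph{Proc. Amer. Math. Soc.}, 90:538--542, 1984.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{itemize}
\item \textbf{Norms:} We put $\|g\|_{H^s}^2=\int(1+|\omega|)^{2s}|\hat g|^2$ and $D_if(x)=\max_{|v|=1}|\partial_v^if(x)|$. The norm $\|f\|_{\Ca}$ is the least $L$ such that $D_if\le L$ for $0\le i\le q$ and $|\partial_v^qf(x)-\partial_v^qf(y)|\le L|x-y|^{\alpha-q}$ for all $x,y$ and all unit vectors $v$. Restriction to a line does not increase this norm. The Taylor polynomial of $f$ of degree $q$ at $y$ is $P_y$.

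\item \textbf{Cutoffs:} We fix the integer $N=\lceil s\rceil+1$. Balls $B(x,R)$ are closed. In each dimension we fix a smooth $\chi$ with values in $[0,1]$, supported in the unit ball, with $\chi(0)=1$. We write $\chi_{x,R}=\chi((\cdot-x)/R)$.

\item \textbf{Local Scale and Size:} For $\|f\|_{\Ca}\le1$ define
\[
R_f(x)=\max_{0\le i\le q}D_if(x)^{1/(\alpha-i)}\le1,\qquad S_f(x,r)=\max_{0\le i\le q}r^iD_if(x).
\]
Taylor's theorem gives $D_if(y)\lesssim\sum_{l=i}^qD_lf(x)|y-x|^{l-i}+|y-x|^{\alpha-i}$. Hence, for a constant $C_0\ge1$ and all $x,y$,
\begin{equation}\label{eq:slow}
R_f(y)\le C_0\big(R_f(x)+|x-y|\big).
\end{equation}
For $0<r\le R_f(x)$, the index attaining $R_f(x)$ gives
\begin{equation}\label{eq:Slower}
S_f(x,r)\ge r^\alpha\big(R_f(x)/r\big)^{\alpha-q}\ge r^\alpha ,
\end{equation}
and then Taylor's theorem gives
\begin{equation}\label{eq:Supper}
r^iD_if(y)\lesssim S_f(x,r)\qquad\text{for }y\in B(x,2r),\ 0\le i\le q.
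\end{equation}

\item \textbf{Test Functions:} By Fact~\ref{fact:dual}, every nonzero $g\in\Hk$ satisfies
\begin{equation}\label{eq:test}
\Wg(x)\ge g(x)\big/\big(\|g\|_k+\|g\|_\D\big).
\end{equation}
\end{itemize}

We estimate RKHS norms with a standard bound for sums of smooth atoms (cf.\ \cite{FJ}).

\begin{lemma}\label{lem:sum}
Let $0<R\le1$ and $r_j=2^{-j}R$. Let $u_j$, $j\ge0$, be smooth compactly supported functions with $|\partial^\beta u_j|\le b_jr_j^{\alpha-|\beta|}$ for $|\beta|\le N$ and $\vol(\operatorname{supp}u_j)\le M_jr_j^d$. If $\sum_jM_jb_j^2<\infty$, then $\sum_ju_j$ converges in $\Hk$, hence uniformly, and $\|\sum_ju_j\|_k^2\lesssim\sum_jM_jb_j^2$. In particular, $\|\chi_{x,R}\|_k\lesssim R^{-\alpha}$.
\end{lemma}

\begin{proof}
Put $w_j(\omega)=r_j^{-2s}\big(1+r_j(1+|\omega|)\big)^{2N}$. Since $r_j\le1$ and $2s=2\alpha+d$,
\[
\int w_j|\hat u_j|^2\lesssim r_j^{-2s}\sum_{|\beta|\le N}r_j^{2|\beta|}\|\partial^\beta u_j\|_2^2\lesssim M_jb_j^2 .
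\]
Since $0<s<N$, summing two geometric series gives $\sum_jw_j^{-1}\lesssim(1+|\omega|)^{-2s}$. By Cauchy--Schwarz, $(1+|\omega|)^{2s}|\sum_j\hat u_j|^2\lesssim\sum_jw_j|\hat u_j|^2$ for any finite set of indices. Integration gives both the convergence and the bound.
\end{proof}

\section{Near-Zeros of H\"older Functions}\label{app:zeros}

Throughout this appendix $\alpha>1$.

\subsection{Functions of One Variable}

\begin{lemma}\label{lem:one}
There is $c_1\in(0,1)$ with the following property. Let $\|F\|_{\Ca(\R)}\le1$, $R=R_F(x)>0$ and $I=[x-c_1R,x+c_1R]$. There is a set $Y\subset I$ of at most $q^2+2$ points such that, for $y\in I$ and $\Delta=\dist(y,Y)$,
\[
\Delta^\alpha+\max_{1\le i\le q}\Delta^i|F^{(i)}(y)|\lesssim|F(y)| .
\]
\end{lemma}

\begin{proof}
Choose $m$ with $|F^{(m)}(x)|=R^{\alpha-m}$. If $c_1$ is small, then on $I$,
\[
|F^{(m)}(y)-F^{(m)}(x)|\le\sum_{m<l\le q}R^{\alpha-l}|y-x|^{l-m}+|y-x|^{\alpha-m}\le\tfrac13R^{\alpha-m}.
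\]
By Rolle's theorem, $F^{(i)}$ has at most $m-i$ zeros in $I$ for $i\le m$. Let $Y$ consist of all these zeros and the endpoints of $I$. Fix $y\in I\setminus Y$.

Call a function \emph{steady} on an interval if it has no zero there and its modulus varies by a factor of at most two. Put $\ell_i=6^{i-m}\Delta$ and $I_i=[y-\ell_i,y+\ell_i]$. We show by downward induction that $F^{(i)}$ is steady on $I_i$. This holds for $i=m$ by the display above.

Suppose it holds for $i+1$, and let $b=\min_{I_{i+1}}|F^{(i+1)}|$. The function $F^{(i)}$ has no zero in the interior of $I_{i+1}$. Moving from $y$ in the direction in which its modulus decreases therefore shows that
\begin{equation}\label{eq:chain}
|F^{(i)}(y)|\ge b\,\ell_{i+1}\ge\tfrac12\ell_{i+1}|F^{(i+1)}(y)| .
\end{equation}
On $I_i$ we then have $|F^{(i)}-F^{(i)}(y)|\le2b\ell_{i+1}/6\le\frac13|F^{(i)}(y)|$, which completes the induction.

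Chaining \eqref{eq:chain} gives $\Delta^i|F^{(i)}(y)|\lesssim|F(y)|$ for $i\le m$. In particular, $|F(y)|\gtrsim\Delta^mR^{\alpha-m}$. Since $\Delta\le R$, the last quantity is at least $\Delta^\alpha$. For $i>m$ it is also at least $\Delta^iR^{\alpha-i}\gtrsim\Delta^i|F^{(i)}(y)|$, by \eqref{eq:slow}.
\end{proof}

The extremal function for $\Wl(x)$ changes with $x$, so we need a version for a whole convex family.

\begin{lemma}\label{lem:family}
There is $c_2\in(0,1)$ with the following property. Let $\G$ be a nonempty symmetric convex subset of the unit ball of $\Ca(\R)$. Put $W_i=\sup_{F\in\G}|F^{(i)}|$ and $\bar R=\sup_{F\in\G}R_F$, and let
\[
E(r)=\Big\{y:W_0(y)<\max_{1\le i\le q}r^iW_i(y)\Big\},\qquad I_x=[x-c_2\bar R(x),\,x+c_2\bar R(x)].
\]
\begin{enumerate}
\item[(a)] For all $x$ and $r>0$, the set $E(r)\cap I_x$ has length $\lesssim r$.
\item[(b)] For all $\tau>0$ and every interval $I$ of length at most $\sqrt d$, the set $\{y\in I:y\in E(\tau\bar R(y))\}$ has length $\lesssim\tau$.
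\end{enumerate}
\end{lemma}

\begin{proof}
The functions $W_i$ and $\bar R=\max_iW_i^{1/(\alpha-i)}$ are continuous by equicontinuity, so the sets are measurable.

(a) We may assume $\bar R(x)>0$. Let $K=q^2+3$ and take any $y_1,\dots,y_K\in E(r)\cap I_x$. Choose $F_l\in\G$ and $i_l\ge1$ with $W_0(y_l)<r^{i_l}|F_l^{(i_l)}(y_l)|$. Also put $y_0=x$, and choose $F_0\in\G$ with $R_{F_0}(x)\ge\bar R(x)/2$, attained at the index $i_0$.

Let $F=(K+1)^{-1}\sum_{l=0}^K\xi_lF_l\in\G$, where the $\xi_l$ are independent and uniform on $[-1,1]$. Conditioning on the coefficients other than $\xi_l$ shows that
\[
|F^{(i_l)}(y_l)|\ge\frac{|F_l^{(i_l)}(y_l)|}{(K+1)(K+2)}
\]
fails with probability at most $1/(K+2)$. So some $F\in\G$ satisfies all $K+1$ inequalities.

The inequality for $l=0$ gives $R_F(x)\ge c\bar R(x)$, where $c\in(0,1)$ depends only on $\alpha$. Take $c_2=c\,c_1$. Then Lemma~\ref{lem:one} applies to $F$ on $I_x$, and for $l\ge1$,
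\[
\dist(y_l,Y)^{i_l}|F^{(i_l)}(y_l)|\lesssim|F(y_l)|\le W_0(y_l)\lesssim r^{i_l}|F^{(i_l)}(y_l)| .
\]
The derivative here is nonzero, so each $y_l$ is within $Cr$ of $Y$. As $|Y|<K$, two of the $y_l$ are within $2Cr$ of each other. Thus every $3Cr$-separated subset of $E(r)\cap I_x$ has fewer than $K$ points, which proves (a).

(b) Call the set $E'$. By \eqref{eq:slow}, $\bar R\le2C_0\bar R(x)$ on $I_x$, so (a) gives $|E'\cap I_x|\lesssim\tau|I_x|$. Each $x\in E'$ has $0<\bar R(x)\le1$. A compact subset of $E'$ is therefore covered by the interiors of finitely many $I_x$ with $x\in E'$. In a minimal subcover no point is covered three times, so the total length is at most $2(\sqrt d+2)$. Summing over the subcover proves (b).
\end{proof}

\subsection{Volume Bounds}

\begin{lemma}\label{lem:volume}
\leavevmode
\begin{enumerate}
\item[(a)] Fix a design and $\tau>0$. Let $\mathcal E_\tau$ be the set of $y\in\X$ such that $\Wl(y)<(\tau R_f(y))^iD_if(y)$ for some $f\in\F$ and some $1\le i\le q$. Then $\vol(\mathcal E_\tau)\lesssim\tau$.
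\item[(b)] For every $\Lambda\ge1$ there is $c_3=c_3(\Lambda)\in(0,1)$ with the following property. If $\|f\|_{\Ca}\le1$ and $0<r\le R\le c_3R_f(x)$, then the $r$-neighborhood of $\{z\in B(x,R):|f(z)|\le\Lambda r^\alpha\}$ has volume $\lesssim rR^{d-1}$.
\end{enumerate}
\end{lemma}

Part (b) is a version of the theorem of \cite{BF} for approximate zeros and fractional smoothness.

\begin{proof}
We first choose directions. Let $V$ be a finite set of unit vectors on which no nonzero homogeneous polynomial of degree $q(q+1)/2$ vanishes identically. Consider tuples $(Q_1,\dots,Q_q)$, where $Q_i$ is homogeneous of degree $i$ and has maximum modulus one on the unit sphere. On this compact set, $\max_{v\in V}\prod_i|Q_i(v)|$ is continuous and positive, so it is at least some $c>0$. Each factor is at most one. Hence, for every $f$ and $y$, some $v\in V$ satisfies
\begin{equation}\label{eq:dir}
|\partial_v^if(y)|\ge c\,D_if(y)\qquad\text{for all }0\le i\le q .
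\end{equation}
The restriction $F$ of $f$ to the line $y+\R v$ then has $R_F\gtrsim R_f$ at $y$.

(a) For $v\in V$, let $E_v$ be the set of $y\in\X$ that lie in $E(C\tau\bar R(y))$ for the family obtained by restricting $\F$ to the line $y+\R v$. This set is relatively open. By \eqref{eq:dir}, $\mathcal E_\tau\subset\bigcup_vE_v$ if $C$ is large. By Lemma~\ref{lem:family}(b), each line in direction $v$ meets $E_v$ in length $\lesssim\tau$. Fubini's theorem gives the claim.

(b) Take $c_3\le1/(4C_0)$, and let $y$ lie in the neighborhood. Then $y\in B(x,2R)$, and \eqref{eq:slow} gives $R_f(y)\ge R_f(x)/(2C_0)\ge R/(2C_0c_3)$. Put $H=\max_{1\le i\le q}r^iD_if(y)$. Taylor's theorem at $y$ gives $|f(y)|\le(\Lambda+1)r^\alpha+qH$. If $c_3$ is small, then \eqref{eq:Slower} gives
\[
(\Lambda+1)r^\alpha\le\tfrac12S_f(y,r)\le\tfrac12(|f(y)|+H).
\]
Therefore $|f(y)|\le(2q+1)H$ and $H>0$.

Fix $v\in V$ and a line in direction $v$. Let $F$ be the restriction of $f$ to it, and take $\G=\{tF:|t|\le1\}$. Consider the points $y$ of the neighborhood that lie on this line and satisfy \eqref{eq:dir}. Each belongs to $E(Cr)$. Each also has $R_F(y)\gtrsim R/c_3$, so for small $c_3$ the interval $I_y$ contains the whole intersection of the line with $B(x,2R)$. By Lemma~\ref{lem:family}(a), these points form a set of length $\lesssim r$. Integrate over the lines that meet $B(x,2R)$ and sum over $v$.
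\end{proof}

\section{From H\"older Functions to RKHS Functions}

\subsection{Smoothing a Power}

\begin{lemma}\label{lem:smooth}
Let $d\ge2$ and $\alpha>1$. There is $c_3\in(0,1)$ such that the following holds whenever $\|f\|_{\Ca}\le1$ and $0<R\le c_3R_f(x)$. Write $S=S_f(x,R)$ and $\chi_R=\chi_{x,R}$.
\begin{enumerate}
\item[(a)] There is $g\in\Hk$ with
\[
|g-\chi_Rf^{J+1}|\le\tfrac12\chi_R|f|^{J+1}\ \text{ on }\R^d,\qquad \|g\|_k\lesssim S^{J+1}R^{-\alpha}.
\]
\item[(b)] For every $r>0$ there is $g\in\Hk$ with
\[
|g-\chi_Rf|\le\tfrac12\chi_R|f|+C\min\{r,R\}^\alpha\ \text{ on }\R^d,\qquad \|g\|_k\lesssim SR^{-\alpha}+(R/r)^{(d-1)/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\phi$ be smooth and supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,q$. Put $r_j=2^{-j}R$ and $f_j=f*r_j^{-d}\phi(\cdot/r_j)$. This convolution reproduces $P_y$, and $|f-P_y|\le r_j^\alpha$ on $B(y,r_j)$. So for a constant $C_1\ge1$,
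\begin{equation}\label{eq:moll}
|\partial^\beta f_j(y)-(\partial^\beta P_y)(y)|\le C_1r_j^{\alpha-|\beta|}\qquad(y\in\R^d,\ |\beta|\le N).
\end{equation}
In particular, $|f_j-f|\le C_1r_j^\alpha$ and $|\partial^\beta(f_{j+1}-f_j)|\lesssim r_j^{\alpha-|\beta|}$.

Set $\Lambda=(J+1)2^{J+3}C_1$ and take $c_3=c_3(\Lambda)$ from Lemma~\ref{lem:volume}(b). Let
\[
Z_j=\{z\in B(x,R):|f(z)|\le\Lambda r_j^\alpha\},
\]
and let $U_j\subset B(x,2R)$ be its $r_j$-neighborhood. Then $\vol(U_j)\lesssim2^{j(d-1)}r_j^d$. Choose a smooth $\zeta_j$ with values in $[0,1]$, equal to one on $Z_j$, supported in $U_j$, and with $|\partial^\beta\zeta_j|\lesssim r_j^{-|\beta|}$ for $|\beta|\le N$. Define
\[
g=\chi_Rf_0^p+\sum_{0\le j<L}\chi_R\zeta_j\,(f_{j+1}^p-f_j^p).
\]
For (a), take $p=J+1$ and $L=\infty$. For (b), take $p=1$ and let $L\ge0$ be least with $r_L\le r$. Thus fine detail of $f$ is kept only where $f$ is nearly zero.

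\emph{Norm.} By \eqref{eq:Slower}, \eqref{eq:Supper} and \eqref{eq:moll}, $|\partial^\beta f_0|\lesssim SR^{-|\beta|}$ on $B(x,R)$. Lemma~\ref{lem:sum} gives $\|\chi_Rf_0^p\|_k\lesssim S^pR^{-\alpha}$.

On $U_j$, \eqref{eq:Supper} gives $r_j^iD_if\lesssim2^{-j}S$ for $i\ge1$. Also $r_j^\alpha\le2^{-j}R^\alpha\le2^{-j}S$. Comparison with a nearby point of $Z_j$ then gives $|f|\lesssim2^{-j}S$ on $U_j$. By \eqref{eq:moll},
\[
|\partial^\beta f_j|+|\partial^\beta f_{j+1}|\lesssim2^{-j}S\,r_j^{-|\beta|}\qquad\text{on }U_j,\ |\beta|\le N.
\]
Factor $f_{j+1}-f_j$ out of $f_{j+1}^p-f_j^p$. By the Leibniz rule, the $j$th summand satisfies the hypotheses of Lemma~\ref{lem:sum} with $b_j\lesssim(2^{-j}S)^{p-1}$ and $M_j\lesssim2^{j(d-1)}$. Hence
\[
\|g\|_k^2\lesssim S^{2p}R^{-2\alpha}+S^{2p-2}\sum_{0\le j<L}2^{j(d+1-2p)} .
\]
In (a), $d+1-2p=d-1-2J\le-1$. The series converges, and the first term dominates because $S\ge R^\alpha$. In (b), the sum is $\lesssim(R/r)^{d-1}$.

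\emph{Error.} With $f_\infty=f$, telescoping gives
\[
\chi_Rf^p-g=\chi_R(f^p-f_L^p)+\sum_{0\le j<L}\chi_R(1-\zeta_j)(f_{j+1}^p-f_j^p).
\]
The first term is zero in (a) and has modulus at most $C_1\min\{r,R\}^\alpha$ in (b). At a given point, only indices with $\Lambda r_j^\alpha<|f|$ contribute to the sum. For these indices $|f_j|,|f_{j+1}|\le2|f|$, and the numbers $r_j^\alpha$ add up to at most $2|f|/\Lambda$. The sum therefore has modulus at most
\[
\chi_R\cdot p(2|f|)^{p-1}\cdot2C_1\cdot2|f|/\Lambda\le\tfrac12\chi_R|f|^p.\qedhere
\]
\end{proof}

\subsection{Interpolation on a Finite Set}

The next lemma combines Whitney's patching of Taylor polynomials with a standard count for nested nets (cf.\ \cite{HM}).

\begin{lemma}\label{lem:interp}
Let $\|f\|_{\Ca}\le1$ and let $X\subset\R^d$ be finite. There is $g\in\Hk$ with $\|g\|_k\lesssim\sqrt{|X|}$ whose derivatives of orders $0,\dots,q$ agree with those of $f$ on $X$.
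\end{lemma}

\begin{proof}
Let $r_j=2^{-j}$, and choose maximal $r_j$-separated subsets $X_0\subset X_1\subset\cdots$ of $X$. For each $j$, take smooth functions $\phi_{j,z}$, $z\in X_j$, supported in $B(z,3r_j)$, with $|\partial^\beta\phi_{j,z}|\lesssim r_j^{-|\beta|}$, whose sum is one near $X$. Choose $L$ so that all distances in $X$ exceed $3r_L$. Put
\[
g=\sum_{z\in X_0}\phi_{0,z}P_z+\sum_{0\le j<L}\ \sum_{z\in X_j,\ z'\in X_{j+1}}\phi_{j,z}\,\phi_{j+1,z'}\,(P_{z'}-P_z).
\]
Near $X$ this telescopes to $\sum_{z\in X}\phi_{L,z}P_z$, so $g=P_z$ near each $z\in X$.

A term $(j,z,z')$ vanishes unless $z\ne z'$ and $|z-z'|\le5r_j$. In that case Taylor's theorem bounds its derivatives by $Cr_j^{\alpha-|\beta|}$ for $|\beta|\le N$. The terms of one level have bounded overlap, and the first sum satisfies the same bounds with $j=0$.

Charge each nonzero term $(j,z,z')$ to whichever of $z,z'$ enters the nets later, say at level $b\le j+1$, breaking ties arbitrarily. Both points lie in $X_b$, so $r_b\le5r_j$ and hence $b-1\le j\le b+2$. For each such $j$ there are $O(1)$ possible partners in $X_{j+1}$. There are thus $O(|X|)$ nonzero terms in all, and Lemma~\ref{lem:sum} gives the bound.
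\end{proof}

\subsection{Proof of Proposition~\ref{prop:equiv}}\label{app:equiv}

Let $f\in\F$ with $f(x)>0$. By \eqref{eq:test}, it suffices to find $g$ with $g(x)=f(x)$, $\|g\|_k\lesssim1$ and $|g|\lesssim|f|$ everywhere.

If $\alpha<1$, put $R=(f(x)/2)^{1/\alpha}$. Then $f\ge f(x)/2$ on $B(x,R)$, and $g=f(x)\chi_{x,R}$ has the three properties.

If $d=1$ and $\alpha>1$, take $R=R_f(x)$, $I$ and $Y$ from Lemma~\ref{lem:one}, and use the variable $u=(y-x)/R$. By \eqref{eq:Supper}, the function $\tilde f(u)=R^{-\alpha}\chi(u/c_1)f(x+Ru)$ has $\|\tilde f\|_{\Ca}\lesssim1$. Lemma~\ref{lem:interp} gives $\tilde g$ with $\|\tilde g\|_k\lesssim1$ that agrees with $\tilde f$ to order $q$ on the image of $Y\cup\{x\}$. Since $\|\tilde g\|_{\Ca}\lesssim1$, Taylor's theorem gives
\[
R^\alpha|\tilde g(u)-\tilde f(u)|\lesssim\dist(y,Y)^\alpha .
\]
Put $g(y)=R^\alpha\chi(u/c_1)\tilde g(u)$. Then $g(x)=f(x)$, and $g$ vanishes outside $I$. On $I$, Lemma~\ref{lem:one} gives $|g|\le|f|+C\dist(\cdot,Y)^\alpha\lesssim|f|$. Finally, multiplication by a fixed cutoff is bounded on $H^s$, and the map $v\mapsto R^\alpha v((\cdot-x)/R)$ does not increase the $H^s$ norm when $R\le1$. So $\|g\|_k\lesssim1$.\qed

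\section{Proof of Theorem~\ref{thm:extent}}\label{app:extent}

\subsection{Upper Bound}

Let $m_0=\lfloor\alpha/(J+1)\rfloor$. The minimum in the definition of $\kappa$ equals $mJ$ for $m\le m_0$ and $\alpha-m$ for $m>m_0$. Hence
\begin{equation}\label{eq:kappa}
\kappa=\max\{m_0J,\ \alpha-m_0-1\}.
\end{equation}
Fix a design and $\tau\in(0,1]$. By Lemma~\ref{lem:volume}(a), it suffices to prove $A_\D(x)\lesssim\tau^{-\kappa}$ for $x\in\X\setminus\mathcal E_\tau$ with $\Wl(x)>0$.

Choose $f\in\F$ with $f(x)\ge\Wl(x)/2$. Write $R_*=R_f(x)$ and $S(R)=S_f(x,R)$. Since $x\notin\mathcal E_\tau$,
\begin{equation}\label{eq:nodip}
S(\tau R_*)\le\Wl(x)\le2f(x).
\end{equation}
For $R\le c_3R_*$, take $g$ from Lemma~\ref{lem:smooth}(a). Then $g(x)\ge\frac12f(x)^{J+1}$. By \eqref{eq:Supper}, $|g|\lesssim S(R)^J|f|$, so by \eqref{eq:Slower}, $\|g\|_\D\lesssim S(R)^J\le S(R)^{J+1}R^{-\alpha}$. Now \eqref{eq:test} gives
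\begin{equation}\label{eq:Abound}
A_\D(x)\lesssim\frac{S(R)}{R^\alpha}\Big(\frac{S(R)}{f(x)}\Big)^J .
\end{equation}
Since $S$ is nondecreasing, applying \eqref{eq:Abound} at $c_3R$ extends it to all $R\le R_*$.

It remains to choose $R$. Put $\Sigma(u)=S(uR_*)/R_*^\alpha$ and $h=\Sigma(\tau)$. By \eqref{eq:nodip} and \eqref{eq:Abound},
\[
A_\D(x)\lesssim\Sigma(u)\,u^{-\alpha}\,\big(\Sigma(u)/h\big)^J\qquad(\tau\le u\le1).
\]
We have $\Sigma(u)=\max_{0\le i\le q}a_iu^i$ with $0\le a_i\le1$. Separating the indices $i\le m_0$ from the others gives
\begin{equation}\label{eq:Sigma}
\Sigma(u)\le\max\{h(u/\tau)^{m_0},\ u^{m_0+1}\}\qquad(\tau\le u\le1).
\end{equation}
If $h\le\tau^{m_0+1}$, take $u=\tau$. Then $A_\D(x)\lesssim\tau^{m_0+1-\alpha}\le\tau^{-\kappa}$.

Otherwise take $u=\min\{1,h\tau^{-m_0}\}\in[\tau,1]$. Then \eqref{eq:Sigma} gives $\Sigma(u)\le h(u/\tau)^{m_0}$. We also have $\Sigma(u)\le u^{m_0+1}$: if $u<1$ the two terms in \eqref{eq:Sigma} are equal, and if $u=1$ then $\Sigma(1)\le1$. By \eqref{eq:kappa},
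\[
A_\D(x)\lesssim u^{m_0+1-\alpha}(u/\tau)^{m_0J}\le u^{-\kappa}(u/\tau)^{\kappa}=\tau^{-\kappa}.
\]
This proves the upper bound.\qed

\subsection{A Surface That Forces Higher-Order Zeros}

Write points as $(u,y)\in\R^{d-1}\times\R$, and let $\Omega=(0,1)^{d-1}$. Define the lacunary series
\[
\Phi(u)=\sum_{l\ge1}\lambda_l^{-\alpha}\cos(\lambda_lu_1),\qquad\lambda_l=2^{(2N)^l}.
\]
Then $|\Phi|\le\frac18$ and $\lambda_{l-1}^N=\lambda_l^{1/2}$. Moreover $\Phi\in\Ca$, because $\sum_l\lambda_l^{q-\alpha}\min\{2,\lambda_l\delta\}\lesssim\delta^{\alpha-q}$ for all $\delta>0$.

\begin{lemma}\label{lem:rigid}
If $g\in\Hk$ and $g(u,\Phi(u))=0$ for all $u\in\Omega$, then $(\partial_y^ig)(u,\Phi(u))=0$ for all $u\in\Omega$ and $0\le i\le\min\{J,q\}$.
\end{lemma}

\begin{proof}
We use induction on $i$. Let $1\le i\le\min\{J,q\}$, and suppose that $h=\partial_y^{i-1}g$ vanishes on the graph over $\Omega$. Then $h\in H^{s'}$ with $s'=s-i+1$. The conditions $i\le q$ and $i\le J\le(d+1)/2$ give
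\[
s'>d/2+1,\qquad \alpha+\tfrac12\le s'\le N-1 .
\]
Let $\lambda=\lambda_l$ with $l\to\infty$, and let $h_\lambda$ be obtained by restricting $\hat h$ to $|\omega|\le\lambda$. Since $(1+|\omega|)\hat h$ is integrable, $\partial_yh$ is bounded and uniformly continuous, and $\partial_yh_\lambda\to\partial_yh$ uniformly.

For $v\in H^1\cap C^1$, define $\|v\|_*$ by the equality below. The inequality follows by integrating $\partial_y(v^2)$ along vertical lines:
\[
\|v\|_*^2=\int\sup_y|v(u,y)|^2\,du\le2\|v\|_2\|\partial_yv\|_2 .
\]
Plancherel's theorem and dominated convergence give $\|h-h_\lambda\|_2=o(\lambda^{-s'})$ and $\|\partial_y(h-h_\lambda)\|_2=o(\lambda^{1-s'})$. They also give $\|h_\lambda\|_{H^j}=O(\lambda^{j-s'})$ for $j\ge s'$, with $o$ in place of $O$ when $j>s'$. Since $s'-\frac12\ge\alpha$,
\begin{equation}\label{eq:traces}
\|h-h_\lambda\|_*=o(\lambda^{-\alpha}),\qquad
\|\partial^\beta h_\lambda\|_*=
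\begin{cases}o(\lambda^{N-\alpha}),&|\beta|=N,\\ O(\lambda^{N-1-\alpha}),&|\beta|<N.\end{cases}
\end{equation}

Fix $\psi\in C_c^\infty(\Omega)$. As $h$ vanishes on the graph, the first bound in \eqref{eq:traces} gives
\begin{equation}\label{eq:full}
\int\psi(u)\,h_\lambda(u,\Phi(u))\cos(\lambda u_1)\,du=o(\lambda^{-\alpha}).
\end{equation}
Let $\Phi_-$ be the sum of the first $l-1$ terms of $\Phi$. Its first derivative is $O(1)$ because $\alpha>1$, and its $j$th derivative is $O(\lambda_{l-1}^j)$. Expand $\partial_{u_1}^N[\psi(u)h_\lambda(u,\Phi_-(u))]$ by the chain rule. Derivatives of $h_\lambda$ of order $N$ have coefficients $O(1)$, and those of lower order have coefficients $O(\lambda_{l-1}^N)=O(\lambda^{1/2})$. By \eqref{eq:traces}, the whole expression has $L^2$ norm $o(\lambda^{N-\alpha})$. Integrating by parts $N$ times gives
\begin{equation}\label{eq:low}
\int\psi(u)\,h_\lambda(u,\Phi_-(u))\cos(\lambda u_1)\,du=o(\lambda^{-\alpha}).
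\end{equation}

Now $\Phi-\Phi_-=\lambda^{-\alpha}(\cos(\lambda u_1)+o(1))$ uniformly. By the mean value theorem, uniformly in $u$,
\[
h_\lambda(u,\Phi(u))-h_\lambda(u,\Phi_-(u))=\lambda^{-\alpha}\big[(\partial_yh)(u,\Phi(u))\cos(\lambda u_1)+o(1)\big].
\]
Subtracting \eqref{eq:low} from \eqref{eq:full} therefore shows that
\[
\int\psi(u)\,(\partial_yh)(u,\Phi(u))\cos^2(\lambda u_1)\,du\to0 .
\]
By the Riemann--Lebesgue lemma, the limit equals $\frac12\int\psi(u)(\partial_yh)(u,\Phi(u))\,du$. Since $\psi$ was arbitrary, $\partial_yh$ vanishes on the graph over $\Omega$.
\end{proof}

\subsection{Lower Bound}

Let $m$ attain the maximum in the definition of $\kappa$, and let $0<\rho\le1/(4m)$. Put $w(u,y)=y-\frac12-\Phi(u)$. Consider the $m$ sheets and the slab
\[
\Gamma_j=\{u\in\Omega,\ w=-j\rho\}\quad(1\le j\le m),\qquad \mathcal U=\{u\in\Omega,\ 0\le w\le\rho\}.
\]
All of them lie in $\X$, and $\vol(\mathcal U)=\rho$.

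\emph{Local width.} Let $\psi_0$ be smooth, compactly supported and equal to one on $\X$. For a constant $c>0$ independent of $\rho$, the function $f=c\,\psi_0\prod_{j=1}^m(w+j\rho)$ has $\|f\|_{\Ca}\le1$. It vanishes on the sheets. So every design on the sheets has $\Wl\ge c\rho^m$ on $\mathcal U$.

\emph{Global width.} Suppose that $\|g\|_k\le1$ and $g$ vanishes on all the sheets. Apply Lemma~\ref{lem:rigid} to vertical translates of $g$. On each vertical segment $\{-m\rho\le w\le\rho\}$ over $\Omega$, the function $g$ then has at least $Q=m(\min\{J,q\}+1)$ zeros, counted with multiplicity. By Rolle's theorem, $\partial_y^ig$ vanishes somewhere on the segment for every $i\le\min\{Q-1,q\}$.

If $Q\le q$, we integrate the bound $|\partial_y^Qg|\lesssim1$ repeatedly from these zeros. If $Q>q$, we instead integrate $|\partial_y^qg|\lesssim\rho^{\alpha-q}$. In both cases,
\begin{equation}\label{eq:slab}
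|g|\le C\rho^{\min\{Q,\alpha\}}=C\rho^{\min\{m(J+1),\alpha\}}=C\rho^{m+\kappa}\qquad\text{on }\mathcal U .
\end{equation}

\emph{Finite designs.} Fix $\sigma\ge0$. Let $x_1,x_2,\dots$ be a dense sequence in $\bigcup_j\Gamma_j$ in which every term occurs infinitely often, and let $\D_n$ consist of its first $n$ terms. Consider any $g_n$ with $\|g_n\|_k\le1$ and $\|g_n\|_{\D_n}\le1$. Every subsequence has a further subsequence that converges weakly in $\Hk$ and, by the Arzel\`a--Ascoli theorem, uniformly on $\X$. The limit has norm at most one and vanishes at each $x_i$, hence on the sheets. It therefore satisfies \eqref{eq:slab}.

By Fact~\ref{fact:dual}, for large $n$ the design $\D_n$ has $\Wg\le2C\rho^{m+\kappa}$ on $\mathcal U$. Hence $A_{\D_n}\gtrsim\rho^{-\kappa}$ on a set of volume $\rho$. Taking $\rho=c't^{-1/\kappa}$ with a small constant $c'$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

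\subsection{Upper Bound}

Let $f\in\F$ with $f(x)>0$. Lemma~\ref{lem:interp} with $X=\{x,x_1,\dots,x_n\}$ gives $g$ with $g(x)=f(x)$, $\|g\|_\D\le1$ and $\|g\|_k\lesssim\sqrt n$. By \eqref{eq:test}, $A_\D(x)\lesssim\sqrt n$.

Now let $\sigma>0$. With $c_3$ from Lemma~\ref{lem:smooth}, put
\[
T=\max\{1,n/\sigma^2\},\quad K=T^\theta,\quad\tau=c_3K^{-\frac1{\alpha-1}},\quad r=K^{-\frac1{\alpha-1}-\frac2{d-1}} .
\]
Then $\tau^{1-\alpha}\lesssim K$ and $(\tau/r)^{(d-1)/2}\le K$, and the definition of $\theta$ gives $\sqrt T\,r^\alpha=K$. It suffices to find $g$ with $g(x)\ge f(x)/2$ and $\|g\|_k+\|g\|_\D\lesssim K$. Write $R_*=R_f(x)$ and $a_0=f(x)/R_*^\alpha\le1$.

Suppose that $a_0\ge\tau$. By \eqref{eq:Supper}, $D_1f\lesssim R_*^{\alpha-1}$ on $B(x,R_*)$. So $f\ge f(x)/2$ on $B(x,R)$, where $R=ca_0R_*$. The function $g=f(x)\chi_{x,R}$ has $\|g\|_\D\le2$ and $\|g\|_k\lesssim a_0^{1-\alpha}\lesssim K$.

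Suppose that $a_0<\tau$, and put $R=\tau R_*$. Then $S_f(x,R)\le\tau R_*^\alpha$. Lemma~\ref{lem:smooth}(b) gives a function of norm $\lesssim\tau^{1-\alpha}+(\tau/r)^{(d-1)/2}\lesssim K$. Add to it $C\min\{r,R\}^\alpha\chi_{x,R}$, with $C$ as in that lemma. The added term has norm $\lesssim1$. The sum $g$ satisfies $g(x)\ge f(x)/2$ and $|g|\lesssim|f|+r^\alpha$. Therefore $\|g\|_\D\lesssim1+\sqrt T\,r^\alpha\lesssim K$.\qed

\subsection{Lower Bound}\label{app:sizelower}

\emph{The surface.} For each level $l\ge1$, put
\[
R=4^{-l},\quad b=\big\lceil R^{-2(\alpha-1)/(d-1)}\big\rceil,\quad M=b^{d-1},\quad r=\frac{R}{(N+1)b},\quad a=r^\alpha .
\]
We keep only the levels with $b\ge q$. These parameters satisfy
\begin{equation}\label{eq:params}
R^{\alpha-1}\asymp M^{-1/2},\qquad M/a^2\asymp M^{1/(2\theta)} .
\end{equation}
The grid of the level is $\mathcal P=\{R(1+i/b):0\le i<b\}^{d-1}$. It has $M$ points and spacing $(N+1)r$.

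Let $\Psi(u)$ be the sum of the bumps $a\,\chi(2(u-p)/r)$ over all levels and all their grid points $p$. The bumps have disjoint supports and uniformly bounded $\Ca$ norms, and their $C^q$ norms tend to zero with the level. So $\Psi\in\Ca(\R^{d-1})$. Also $\Psi(0)=0$, and at each level,
\[
\Psi(p)=a,\qquad\Psi(p+jre_1)=0\qquad(p\in\mathcal P,\ 1\le j\le N).
\]
Let $\Gamma\subset\X$ be the graph of $\Psi$ over $[0,1]^{d-1}$. With $\psi_0$ as in Appendix~\ref{app:extent} and a small constant $c$, the function $f=c\,\psi_0\cdot(y-\Psi(u))$ lies in the H\"older unit ball and vanishes on $\Gamma$. So every design on $\Gamma$ has $\Wl(ae_d)\ge ca$.

\emph{The design.} Take the largest level for which
\begin{equation}\label{eq:budget}
2(N+1)M\le n\qquad\text{and}\qquad M\sigma^2\le na^2 .
\end{equation}
Consecutive values of $M$ have bounded ratio, so \eqref{eq:params} gives $M\asymp\min\{n,(n/\sigma^2)^{2\theta}\}$. If no level qualifies, this minimum is bounded, and the lower bound follows from $A_\D\gtrsim1$.

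For $p\in\mathcal P$ and $0\le j\le N$, let $z_{p,j}$ be the point of $\Gamma$ above $p+jre_1$. Sample each $z_{p,j}$ exactly $\lfloor n/(2(N+1)M)\rfloor$ times. Place the remaining samples, at least $n/2$ of them, at the origin.

Let $\|g\|_k\le1$ and $\|g\|_\D\le1$. By \eqref{eq:budget},
\begin{equation}\label{eq:data}
\sum_{p,j}g(z_{p,j})^2\lesssim a^2,\qquad|g(0)|\lesssim a/\sqrt M .
\end{equation}
We show that $|g(ae_d)|\lesssim a/\sqrt M$ as well.

\emph{Finite differences.} For $r$-separated points $\xi_i$ and $v\in H^s$,
\[
\sum_iv(\xi_i)^2\lesssim r^{-d}\int(1+r|\omega|)^{2s}|\hat v|^2 .
\]
By scaling, it suffices to check this for $r=1$. In that case it holds because the Mat\'ern kernel reproducing $H^s$ is bounded and decays exponentially, so its Gram matrices on $1$-separated sets have bounded row sums.

Apply this to $v=\sum_{j=0}^N(-1)^j\binom Njg(\cdot+jre_1)$. We have $|\hat v|\le\min\{2,r|\omega|\}^N|\hat g|$, and $(1+r|\omega|)^s\min\{2,r|\omega|\}^N\lesssim(r|\omega|)^s$ because $N\ge s$. Hence
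\begin{equation}\label{eq:diff}
\sum_{p\in\mathcal P}v(p,0)^2\lesssim r^{2s-d}=a^2 .
\end{equation}

\emph{Averaging.} Define
\[
h(u)=\frac{g(u,a)-g(u,0)}{a}=\int_0^1(\partial_yg)(u,\xi a)\,d\xi ,
\]
so that $\|h\|_{\mathcal C^{\alpha-1}}\lesssim1$. For $p\in\mathcal P$,
\[
a\,h(p)=\sum_{j=0}^N(-1)^j\binom Njg(z_{p,j})-v(p,0).
\]
By \eqref{eq:data} and \eqref{eq:diff}, $\sum_ph(p)^2\lesssim1$.

Let $P$ be the Taylor polynomial of $h$ of degree $q-1$ at the origin. On the grid, $|h-P|\lesssim R^{\alpha-1}\asymp M^{-1/2}$, so $\sum_pP(p)^2\lesssim1$. Every polynomial of this degree satisfies
\[
P(0)^2\lesssim M^{-1}\sum_{p\in\mathcal P}P(p)^2 .
\]
Indeed, after rescaling by $R$, the right side is a positive definite quadratic form for each $b\ge q$, and it converges to $\int_{[1,2]^{d-1}}P^2$ as $b\to\infty$. Thus $|h(0)|=|P(0)|\lesssim M^{-1/2}$, and
\[
|g(ae_d)|\le|g(0)|+a|h(0)|\lesssim a/\sqrt M .
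\]
By Fact~\ref{fact:dual}, $\Wg\lesssim a/\sqrt M$ at both $0$ and $ae_d$. Therefore
\[
A_\D(ae_d)\gtrsim\sqrt M\asymp\min\{\sqrt n,(n/\sigma^2)^\theta\},
\]
which completes the proof.\qed

\end{document}
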